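# Rounding Almost Idempotent Channels via Clustering – Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

When the powers of a Markov chain stop changing, spectral clustering tries to round them to a partition. For a quantum channel, the role of a partition is played by an idempotent channel. Kitaev asked whether every channel $\Phi$ with $\|\Phi^2-\Phi\|_\diamond\le\eta$ is close to an idempotent channel, with error $O(\sqrt\eta)$ or at least with an error independent of the dimension. We show that it is not, and we determine the correct bound. In every dimension $n\ge5$, the worst-case error is $\Theta(\min\{1,(n\eta)^{1/3}\})$, with absolute constants. If the idempotent channel may use $\ell\le n/5-1$ additional dimensions, the same formula holds with $n/(\ell+1)$ in place of $n$. With $2n$ or more additional dimensions, the error is $\Theta(\sqrt\eta)$. One step of the rounding resembles the projector comparison that Boutsidis, Gittens and Kambadur used to analyze $k$-means on approximate eigenvectors.

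## 1 Introduction

Take the $n+1$ vertices of a regular simplex, viewed as unit vectors in $\mathbb C^n$. There is a measurement that identifies each of these states with probability $n/(n+1)$. Let $\Phi$ be the channel that performs this measurement and then prepares the state it observed. Applying $\Phi$ twice has almost the same effect as applying it once, so $\Phi$ behaves as if it sorted its inputs into $n+1$ clusters. Exact clusters, however, are mutually orthogonal, and $\mathbb C^n$ has room for only $n$ of them.

Channels with $\Phi^2\approx\Phi$ arise from the power method. If a channel $T$ has a few eigenvalues very close to $1$ and a gap below them, then $T^p$ stays close to a spectral projector over a long range of $p$. In open quantum systems this is called metastability [MGLG16]. The spectral projector is idempotent, but it is usually not a channel, so it has to be rounded. For random walks on graphs, rounding it is the task of spectral clustering. See [PSZ17, Sin16] for guarantees with exact eigenvectors, and [BGK15, Mac23] for guarantees with the power method.

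Exactly idempotent channels are completely classified [Lin99, BNPV10, Wol12]. The closest work on the approximate case is by Kitaev [Kit24]. He proved that a channel with $\|\Phi^2-\Phi\|_\diamond\le\eta$ factors, up to $O(\eta)$, into a decoder and an encoder, where decoding undoes encoding up to $O(\eta)$. His constants do not depend on the dimension. This does not produce an idempotent channel, because the decoder is only an approximate inverse. Kitaev asked whether an idempotent channel always exists within distance $O(\sqrt\eta)$, or within some other vanishing function of $\eta$ that is independent of the dimension. We are not aware of an earlier answer.

**Contributions.** We answer both forms of the question in the negative and find the optimal error up to absolute constants (Theorems 5 and 6). The simplex example already rules out a dimension-free bound. A second construction shows that the exponent $1/2$ fails even in dimension five. We also determine how the error falls when a few dimensions may be added.

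The proof of the upper bound resembles an argument of [BGK15]. There, the cost of a clustering is a Frobenius distance between two projectors, so one may cluster a nearby subspace and transfer the result by the triangle inequality. We bound a similar cost for a dilation of Kitaev's decoder (Lemma 4).

## 2 Background

### 2.1 Almost idempotent channels

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the trace, Frobenius and spectral norms. A *state* is a positive semidefinite matrix of trace one. A *channel* is a completely positive, trace-preserving linear map. A channel in dimension $n$ maps $\mathbb C^{n\times n}$ to itself. The diamond norm of a linear map $L$ is
$$\|L\|_\diamond=\sup_r\ \sup_{\|Z\|_1\le1}\|(L\otimes \mathrm{id}_{\mathbb C^{r\times r}})(Z)\|_1 .$$
A channel is *$\eta$-idempotent* if $\|\Phi^2-\Phi\|_\diamond\le\eta$, and *idempotent* if $\Phi^2=\Phi$.

**Definition 1 (The rounding problem).** Let $J:\mathbb C^{n\times n}\to\mathbb C^{(n+\ell)\times(n+\ell)}$ pad a matrix with zeros. For a channel $\Phi$ in dimension $n$, let
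$$\mathrm{dist}_\ell(\Phi)=\inf_\Psi\|\Psi J-J\Phi\|_\diamond ,$$
where $\Psi$ ranges over the idempotent channels in dimension $n+\ell$.

Kitaev's question concerns $\ell=0$. Allowing $\ell>0$ is the analogue of flexible stability for approximate group representations [GH17, DOT19, BL20]. The idea of building an unroundable object by deleting one dimension from an exact one also comes from that literature.

We use Kitaev's factorization in the following form. He states it for the adjoint maps and the completely bounded norm, which is equivalent.

**Theorem 2 (Approximate factorization [Kit24]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\Phi$ be an $\eta$-idempotent channel in dimension $n$, and suppose that $\zeta:=C_0\eta<1/16$. Then there are an algebra $\mathcal B=\bigoplus_{j=1}^m\mathbb C^{d_j\times d_j}$ and channels $\mathrm{Dec}:\mathbb C^{n\times n}\to\mathcal B$ and $\mathrm{Enc}:\mathcal B\to\mathbb C^{n\times n}$ such that*
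$$\|\mathrm{Enc}\,\mathrm{Dec}-\Phi\|_\diamond\le\zeta,\qquad \|\mathrm{Dec}\,\mathrm{Enc}-\mathrm{id}_{\mathcal B}\|_\diamond\le\zeta .$$

### 2.2 Connection to $k$-means

Let $Y$ have $k$ orthonormal columns, and let $X$ be the normalized indicator matrix of a partition of its rows into $k$ clusters. The $k$-means cost of the partition is
$$\|Y-XX^*Y\|_F^2=\tfrac12\|XX^*-YY^*\|_F^2=\|X-YY^*X\|_F^2 .$$
As observed in [BGK15], the cost depends on $Y$ only through $YY^*$, and it is stable when this projector is perturbed. We will use the last expression, with a more general kind of indicator matrix.

**Definition 3 (Clustering).** A *clustering* consists of a finite-dimensional space $K=\bigoplus_{j=1}^m\mathbb C^{d_j}\otimes F_j$ and a state $\tau_j$ on each $F_j$. Let $Q_j$ project onto the range of $\tau_j$. An *indicator matrix* of the clustering is an isometry $X$ into $K$ with
$$XX^*=\bigoplus_j I_{d_j}\otimes Q_j .$$

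The usual indicator matrix is the case in which every $d_j=1$ and $\tau_j$ is the projector onto the constant vector of the $j$th cluster.

A clustering gives two channels, between the operators on $K$ and the algebra $\bigoplus_j\mathbb C^{d_j\times d_j}$:
$$R(Z)=\bigoplus_j\mathrm{tr}_{F_j}(Z_{jj}),\qquad S_\tau\Big(\bigoplus_j x_j\Big)=\bigoplus_j x_j\otimes\tau_j .$$
Here $Z_{jj}$ is the $j$th diagonal block of $Z$. Since $RS_\tau=\mathrm{id}$, the channel $S_\tau R$ is idempotent. Its outputs are supported on the range of $X$.

Given an isometry $Y:\mathbb C^n\to K$, we call $\|X-YY^*X\|_F^2$ the *cost* of the clustering for $Y$. If the cost is zero, then $S_\tau R$ restricts to an idempotent channel on the range of $Y$. We write $\mathrm{Ad}_Y(\rho)=Y\rho Y^*$.

## 3 Main result

Throughout, $k$ is the number of eigenvalues of $\Phi$ with real part greater than $1/2$, counted with algebraic multiplicity. Every channel has the eigenvalue $1$, so $k\ge1$. The main step is to embed $\mathbb C^n$ in a larger space in which $\Phi$ is described by a clustering of small cost.

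**Lemma 4** (proved in Section 4.1). *Let $\Phi$ be an $\eta$-idempotent channel in dimension $n$, let $\zeta=C_0\eta$, and let $8\zeta<t\le1/2$. There are a clustering $(K,\tau)$ with indicator matrix $X$, and an isometry $Y:\mathbb C^n\to K$, such that:*

1. $\|S_\tau R\,\mathrm{Ad}_Y-\mathrm{Ad}_Y\Phi\|_\diamond\le16\zeta/t+7\sqrt\zeta$;
2. *$X$ has at most $2n$ columns, and* $\|X-YY^*X\|_F^2\le2nt$;
3. $\|X-YY^*X\|_2^2\le kt$.

The parameter $t$ trades the accuracy of the description against the cost. Moving $Y$ to a nearby isometry of zero cost gives the upper bound.

**Theorem 5** (proved in Section 4.2). *There is an absolute constant $C$ such that every $\eta$-idempotent channel $\Phi$ in dimension $n$ satisfies*
$$\mathrm{dist}_\ell(\Phi)\le C\Big(\eta\cdot\min\Big\{k,\frac n{\ell+1}\Big\}\Big)^{1/3}\quad\text{for }0\le\ell<2n,$$
*and $\mathrm{dist}_\ell(\Phi)\le C\sqrt\eta$ for $\ell\ge2n$.*

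Both bounds are attained by channels that measure their input and prepare a state.

**Theorem 6** (proved in Section 4.3). *There is an absolute constant $c>0$ such that the following hold for all $0<\eta\le1$ and $\ell\ge0$.*

1. *If $n\ge5(\ell+1)$, some $\eta$-idempotent channel in dimension $n$ has*
$$\mathrm{dist}_\ell(\Phi)\ge c\,\min\Big\{1,\Big(\frac{n\eta}{\ell+1}\Big)^{1/3}\Big\}.$$
2. *If $n\ge2$, some $\eta$-idempotent channel in dimension $n$ has $\mathrm{dist}_\ell(\Phi)\ge c\sqrt\eta$.*

### 3.1 Discussion

Since $\mathrm{dist}_\ell\le2$ always, the two theorems match for $\ell\le n/5-1$, and also for $\ell\ge2n$ when $n\ge2$. We do not locate the point between these ranges at which the exponent changes from $1/3$ to $1/2$. The lower bounds do not use Theorem 2. They remain valid if the distance is measured in the induced trace norm, without an ancilla.

#### 3.1.1 $\ell=0$

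For $n\ge5$, the worst-case distance to an idempotent channel is
$$\Theta\big(\min\{1,(n\eta)^{1/3}\}\big).$$
Thus rounding with vanishing error is guaranteed precisely when $\eta=o(1/n)$. Taking $\eta=1/n$ excludes every dimension-free bound. Taking $n=5$ excludes $O(\sqrt\eta)$, even with a constant that depends on the dimension.

When $k$ is small, Theorem 5 gives $O((k\eta)^{1/3})$ in every dimension. This is also optimal, for each $k\ge3$ and $\eta\le1/k$. Indeed, the example for Theorem 6 in dimension $2k-1$ has exactly $k$ eigenvalues near $1$.

#### 3.1.2 $\ell>0$

A dimension-free statement becomes true once the dimension may grow by a vanishing fraction. For $\eta\le1$ and $\ell=\lfloor\eta^{1/4}n\rfloor$, Theorem 5 gives an idempotent channel in dimension at most $(1+\eta^{1/4})n$. It agrees with $\Phi$ on the original inputs up to $O(\eta^{1/4})$.

#### 3.1.3 Dependence on the eigen-gap

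Let $T$ be a channel that is self-adjoint for the Frobenius inner product. Suppose that $k$ of its eigenvalues lie in $[1-a,1]$ and the others have modulus at most $1-b$, where $0<a<b\le1$. Take $p=\lceil b^{-1}\ln(b/a)\rceil$. Every eigenvalue $\lambda$ satisfies
$$|\lambda^{2p}-\lambda^p|\le\max\{pa,\,2e^{-pb}\}\le\frac{2a}b\ln\frac{eb}a .$$
The diamond norm is at most $n$ times the norm induced by $\|\cdot\|_F$. Hence, when $a/b$ is below a small absolute constant, $p$ power iterations give
$$\mathrm{dist}_0(T^p)=O\Big(\Big(n\min\{n,k\}\,\frac ab\ln\frac{eb}a\Big)^{1/3}\Big).$$
Some dependence on size is necessary here too. The simplex channel is self-adjoint, and its eigenvalues are $1$, $1-1/n$ and $0$. So $a=1/n$ and $b=1$, yet its first $\Omega(n)$ powers all stay a constant distance from every idempotent channel (Section 4.3).

## 4 Proofs

### 4.1 Proof of Lemma 4

#### 4.1.1 Preliminaries

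We use these standard facts.

- Channels have diamond norm one.
- For isometries $V$ and $V'$, we have $\|\mathrm{Ad}_V-\mathrm{Ad}_{V'}\|_\diamond\le2\|V-V'\|_2$.
- The diamond norm of a map on $\mathcal B$ is the largest diamond norm of its restrictions to the summands.
- The adjoint of a map $L$ satisfies $\|L^*(Z)\|_2\le\|L\|_\diamond\|Z\|_2$.

The hypothesis of Lemma 4 gives $\zeta<1/16$, so Theorem 2 applies. Dilate each of the $m$ components of $\mathrm{Dec}$ by Stinespring's theorem. This gives a space $K=\bigoplus_j\mathbb C^{d_j}\otimes F_j$ and an isometry $Y:\mathbb C^n\to K$ with
$$\mathrm{Dec}=R\,\mathrm{Ad}_Y .$$
Put $N=I-YY^*$ and
$$G_j=\frac1{d_j}\mathrm{tr}_{\mathbb C^{d_j}}(N_{jj})\succeq0 .$$
The operator $G_j$ acts on $F_j$. It measures how far each direction of $F_j$ lies outside the range of $Y$.

We also need the identity
$$k=\sum_jd_j^2. \tag{1}$$
Every channel on the segment from $\Phi$ to $\mathrm{Enc}\,\mathrm{Dec}$ is $(\eta+3\zeta)$-idempotent, and $\eta+3\zeta<1/4$. On the line $\mathrm{Re}\,z=1/2$ we have $|z^2-z|\ge1/4$, so no eigenvalue crosses this line along the segment. The nonzero eigenvalues of $\mathrm{Enc}\,\mathrm{Dec}$ are those of $\mathrm{Dec}\,\mathrm{Enc}$. The latter has $\dim\mathcal B$ eigenvalues, all within $\zeta$ of $1$. This proves (1).

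#### 4.1.2 Intermediate lemmas

The first lemma says that, inside $K$, the encoder nearly has the form $S_\sigma$. It is an instance of the continuity of Stinespring dilations [KSW08], and we prove it by the usual averaging argument.

**Lemma 7.** *There are states $\sigma_j$ on $F_j$ such that $\|\mathrm{Ad}_Y\mathrm{Enc}-S_\sigma\|_\diamond\le6\sqrt\zeta$ and $\mathrm{tr}(G_j\sigma_j)\le8\zeta$ for every $j$.*

*Proof.* Fix $j$. Let $V:\mathbb C^{d_j}\to\mathbb C^n\otimes E$ be a Stinespring isometry for the restriction of $\mathrm{Enc}$ to the $j$th summand, and put $W=(Y\otimes I_E)V$. For a unitary $u=\bigoplus_iu_i\in\mathcal B$, let $\pi(u)=\bigoplus_iu_i\otimes I_{F_i}\otimes I_E$.

The $j$th block of $(\mathrm{Dec}\,\mathrm{Enc})^*(u)$ is $W^*\pi(u)W$, so $\|W^*\pi(u)W-u_j\|_2\le\zeta$. The isometry $W_u=\pi(u)Wu_j^*$ therefore satisfies
$$\|W_u-W\|_2^2=\|2I-W^*W_u-W_u^*W\|_2\le2\zeta .$$
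Let $\overline W$ be the Haar average of $W_u$. Then $\|\overline W-W\|_2\le\sqrt{2\zeta}$, and $\pi(u)\overline W=\overline Wu_j$ for all $u$.

The representations $u\mapsto u_i$ are irreducible and pairwise inequivalent. By Schur's lemma, $\overline Wx=x\otimes g$ for some $g\in F_j\otimes E$. Since $W$ is an isometry, $|\,\|g\|-1|\le\sqrt{2\zeta}<1$. Put $\hat g=g/\|g\|$ and $\widehat Wx=x\otimes\hat g$. Then
$$\|\widehat W-W\|_2\le\sqrt{8\zeta}.$$

Set $\sigma_j=\mathrm{tr}_E(\hat g\hat g^*)$. The isometries $W$ and $\widehat W$ dilate the restrictions of $\mathrm{Ad}_Y\mathrm{Enc}$ and $S_\sigma$ to the $j$th summand. These restrictions thus differ by at most $2\sqrt{8\zeta}\le6\sqrt\zeta$. Finally, $(N\otimes I_E)W=0$, so
$$\mathrm{tr}(G_j\sigma_j)=\frac1{d_j}\|(N\otimes I_E)\widehat W\|_F^2\le\|\widehat W-W\|_2^2\le8\zeta. \qquad\square$$

Lemma 7 controls $G_j$ on average under $\sigma_j$. The cost, however, counts every direction in the support equally, whatever its weight. We must therefore discard the directions on which $G_j$ is large.

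Projecting onto the small eigenvalues of $G_j$ and applying the gentle measurement lemma [Win99] would give an error of order $\sqrt{\zeta/t}$. That leads only to the exponent $1/4$. The next lemma avoids the square root by choosing a subspace that depends on the state.

**Lemma 8.** *Let $\sigma$ be a state, let $G\succeq0$, and let $t>0$. There is a matrix $\sigma'$ with $0\preceq\sigma'\preceq\sigma$ such that*
$$\mathrm{tr}(\sigma-\sigma')\le\frac{\mathrm{tr}(G\sigma)}t,\qquad x^*Gx\le t\|x\|^2\quad\text{for all }x\in\mathrm{range}(\sigma').$$

*Proof.* Let $A=\sigma^{1/2}$ and $H=A(G-tI)A$. Let $\Pi$ project onto the eigenspaces of $H$ with nonpositive eigenvalues, and set $\sigma'=A\Pi A$. Then $0\preceq\sigma'\preceq\sigma$.

A vector in the range of $\sigma'$ has the form $x=A\Pi y$, and
$$x^*(G-tI)x=y^*\Pi H\Pi y\le0 .$$
Also $\mathrm{tr}((I-\Pi)H)\ge0$, which gives
$$t\,\mathrm{tr}(\sigma-\sigma')=t\,\mathrm{tr}((I-\Pi)\sigma)\le\mathrm{tr}((I-\Pi)AGA)\le\mathrm{tr}(G\sigma).\qquad\square$$

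#### 4.1.3 Concluding the proof of Lemma 4

Apply Lemma 8 to each pair $(\sigma_j,G_j)$. The discarded trace is at most $8\zeta/t<1$, so we may set $\tau_j=\sigma_j'/\mathrm{tr}\,\sigma_j'$. Then
$$\|\tau_j-\sigma_j\|_1\le16\zeta/t,\qquad Q_jG_jQ_j\preceq tQ_j .$$

*Part 1.* Since $R\,\mathrm{Ad}_Y=\mathrm{Dec}$,
$$\begin{aligned}
\|S_\tau R\,\mathrm{Ad}_Y-\mathrm{Ad}_Y\Phi\|_\diamond
&\le\|S_\tau-S_\sigma\|_\diamond+\|S_\sigma-\mathrm{Ad}_Y\mathrm{Enc}\|_\diamond+\|\mathrm{Enc}\,\mathrm{Dec}-\Phi\|_\diamond\\
&\le16\zeta/t+6\sqrt\zeta+\zeta ,
\end{aligned}$$
and $\zeta\le\sqrt\zeta$.

*Part 2.* The matrix $X$ has $q=\sum_jd_j\,\mathrm{rank}(Q_j)$ columns, and
$$\|NX\|_F^2=\sum_jd_j\,\mathrm{tr}(G_jQ_j)\le tq .$$
On the other hand, $q-\|NX\|_F^2=\|Y^*X\|_F^2\le n$. Hence $q\le n/(1-t)\le2n$, and the cost is at most $2nt$.

*Part 3.* Let $Z_j=(I\otimes Q_j)N_{jj}(I\otimes Q_j)\succeq0$. Average the conjugates of $Z_j$ by the $d_j^2$ clock-and-shift unitaries on $\mathbb C^{d_j}$. The average is $I\otimes Q_jG_jQ_j$. One of the conjugates is $Z_j$ itself and all are positive semidefinite, so $\|Z_j\|_2\le d_j^2t$. By (1),
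$$\|NX\|_2^2=\Big\|\sum_jN(I\otimes Q_j)N\Big\|_2\le\sum_j\|Z_j\|_2\le kt.\qquad\square$$

### 4.2 Proof of Theorem 5

We may assume $\eta>0$. Fix $t$ with $8\zeta<t\le1/2$, and take $K,\tau,X,Y$ from Lemma 4. Adding unused dimensions to $F_1$ changes none of its conclusions, so we may assume $\dim K\ge n+\ell$.

Let $s_1\ge\dots\ge s_q$ be the singular values of $NX$. Put $s=s_{\ell+1}$, with $s=0$ if $\ell\ge q$. Parts 2 and 3 of Lemma 4 give
$$s^2\le\nu t,\qquad\text{where }\nu=\min\Big\{k,\frac{2n}{\ell+1}\Big\}. \tag{2}$$
Our choice of $t$ below will ensure $s<1$.

**A nearby isometry of zero cost.** By the SVD, the range of $X$ has an orthonormal basis $x_1,\dots,x_q$ for which the vectors $Nx_i$ are mutually orthogonal and $\|Nx_i\|=s_i$. The vectors $YY^*x_i$ are then mutually orthogonal too. For $i>\ell$ they are nonzero, and we let $y_i=YY^*x_i/\|YY^*x_i\|$.

Define a map $U$ on the range of $Y$. It sends $y_i$ to $x_i$ for $i>\ell$, and it fixes every vector orthogonal to all these $y_i$. Any such fixed vector is also orthogonal to the $x_i$ with $i>\ell$, so $U$ is an isometry.

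The difference $x_i-y_i$ lies in $\mathrm{span}\{YY^*x_i,Nx_i\}$, and these spans are mutually orthogonal. Moreover,
$$\|x_i-y_i\|^2=2-2\sqrt{1-s_i^2}\le2s^2 .$$
Hence $Y'=UY$ is an isometry with $\|Y'-Y\|_2\le\sqrt2\,s$.

The range of $Y'$ contains all but at most $\ell$ of the $x_i$. Append $\ell$ orthonormal columns to $Y'$ to obtain an isometry $\tilde Y:\mathbb C^{n+\ell}\to K$ whose range contains the range of $X$. The clustering has zero cost for $\tilde Y$.

**The idempotent channel.** Define
$$\Psi=\mathrm{Ad}_{\tilde Y^*}\,S_\tau R\,\mathrm{Ad}_{\tilde Y}.$$
This map is completely positive. The outputs of $S_\tau$ are supported on the range of $\tilde Y$, so $\mathrm{Ad}_{\tilde Y}\mathrm{Ad}_{\tilde Y^*}S_\tau=S_\tau$. It follows that $\Psi$ preserves the trace. Together with $RS_\tau=\mathrm{id}$, it also follows that $\Psi^2=\Psi$.

**Transferring back to $Y$.** Composing on the left with $\mathrm{Ad}_{\tilde Y}$ preserves the diamond norm, and $\mathrm{Ad}_{\tilde Y}J=\mathrm{Ad}_{Y'}$. Therefore
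$$\begin{aligned}
\|\Psi J-J\Phi\|_\diamond
&=\|S_\tau R\,\mathrm{Ad}_{Y'}-\mathrm{Ad}_{Y'}\Phi\|_\diamond\\
&\le\|S_\tau R\,\mathrm{Ad}_Y-\mathrm{Ad}_Y\Phi\|_\diamond+4\|Y'-Y\|_2\\
&\le16\zeta/t+7\sqrt\zeta+6s .
\end{aligned}\tag{3}$$

**Choosing $t$.** Suppose $\ell<2n$, so that $\nu\ge1$. Put $\varepsilon=(\nu\zeta)^{1/3}$. If $\varepsilon\ge1/8$, then $\mathrm{dist}_\ell(\Phi)\le2\le16\varepsilon$.

Otherwise take $t=\varepsilon^2/\nu$. Then $t\le1/2$ and $\zeta/t=\varepsilon<1/8$, so $t$ is admissible. By (2), $s\le\varepsilon<1$. Also $\sqrt\zeta\le\varepsilon$. So (3) is at most $29\varepsilon$, which proves the first bound.

Now suppose $\ell\ge2n$. If $\zeta\ge1/16$, then $\mathrm{dist}_\ell(\Phi)\le2\le8\sqrt\zeta$. Otherwise take $t=1/2$. Since $q\le2n\le\ell$, we have $s=0$, and (3) is at most $32\zeta+7\sqrt\zeta\le15\sqrt\zeta$. $\square$

### 4.3 Proof of Theorem 6

#### 4.3.1 Preliminaries

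We use the structure theorem for fixed points ([Lin99]; [Wol12, Theorem 6.14]). For every channel $\Psi$, the underlying space has an orthogonal decomposition
$$H_0\oplus\bigoplus_\alpha A_\alpha\otimes E_\alpha ,$$
with a state $\omega_\alpha$ on each $E_\alpha$, such that the fixed points of $\Psi$ are exactly the matrices $0\oplus\bigoplus_\alpha x_\alpha\otimes\omega_\alpha$. We call the spaces $A_\alpha\otimes E_\alpha$ *blocks*.

All our examples have the form
$$\Phi(\rho)=\sum_j\mathrm{tr}(M_j\rho)\,\rho_j,\qquad M_j\succeq0,\quad\sum_jM_j=I_n,\quad\mathrm{tr}(M_j\rho_j)\ge1-\beta, \tag{4}$$
where the $\rho_j$ are states. We call the indices $j$ *labels*.

The last condition in (4) gives $\|\Phi(\rho_j)-\rho_j\|_1\le2\beta$. The map $\Phi^2-\Phi$ performs the measurement and outputs $\Phi(\rho_j)-\rho_j$ on outcome $j$. Hence $\Phi$ is $2\beta$-idempotent.

#### 4.3.2 An intermediate lemma

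The next lemma transfers the approximate clusters of $\Phi$ to exact clusters of any nearby idempotent channel. The loss is linear in the distance and does not depend on the number of labels. We regard $\mathbb C^n$ as a subspace of $\mathbb C^{n+\ell}$ and omit $J$ when applying it to a matrix.

**Lemma 9.** *Let $\Phi$ be as in (4), and let $\Psi$ be an idempotent channel in dimension $n+\ell$ with $\|\Psi J-J\Phi\|_\diamond\le\varepsilon$. Suppose that $\delta:=\varepsilon+3\beta\le1/25$. Then there are states $\xi_j$ with mutually orthogonal supports such that:*

1. *$\|\xi_j-\rho_j\|_1\le19\delta$ for every label $j$;*
2. *for every set $T$ of labels, and every $x\in\mathbb C^n$ in the span of the supports of the $\xi_j$ with $j\notin T$,*
$$\Big\|\sum_{j\in T}M_jx\Big\|\le20\delta\|x\| .$$

*Proof.* Let $P$ project onto $\mathbb C^n$. For matrices $A,B$ with $\|A\|_F=\|B\|_F=1$, the Cauchy–Schwarz inequality gives
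$$\|AB^*-PAB^*P\|_1\le\|(I-P)A\|_F+\|(I-P)B\|_F. \tag{5}$$

*Step 1: each label selects one fixed state.* Fix $j$. Call a state $\xi$ *good* if $\Psi(\xi)=\xi$ and $\mathrm{tr}(M_j\xi)\ge8/9$. Since $M_j\preceq P$, inequality (5) gives $\|\xi-P\xi P\|_1\le2/3$ for a good state. By (4), $\|\Phi(P\xi P)-\rho_j\|_1\le2/9$. Thus
$$\|\xi-\rho_j\|_1=\|\Psi(\xi)-\rho_j\|_1\le\tfrac23+\varepsilon+\tfrac29<1 .$$
States with orthogonal supports are at distance $2$, so two such states cannot both be good.

Let $\mu=\Psi(\rho_j)$. This state is fixed because $\Psi$ is idempotent. It satisfies $\|\mu-\rho_j\|_1\le\varepsilon+2\beta\le\delta$, and hence $\mathrm{tr}(M_j\mu)\ge1-\beta-(\varepsilon+2\beta)=1-\delta$.

Diagonalize the matrices $x_\alpha$ in the block form of $\mu$. This writes $\mu$ as a mixture of fixed states $aa^*\otimes\omega_\alpha$ with mutually orthogonal supports. By Markov's inequality, the components that are not good have total weight at most $9\delta<1$. So exactly one component is good. Call it $\xi_j$.

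We have $\|\xi_j-\mu\|_1\le18\delta$, which proves part 1. Among the components, $\xi_j$ has the largest value of $\mathrm{tr}(M_j\,\cdot)$, so
$$\mathrm{tr}(M_j\xi_j)\ge1-\delta. \tag{6}$$

*Step 2: different labels select different blocks.* Suppose that $i\ne j$ and that $\xi_i=aa^*\otimes\omega$ and $\xi_j=bb^*\otimes\omega$ lie in the same block. Put
$$A=a\otimes\omega^{1/2},\qquad B=b\otimes\omega^{1/2},\qquad Z=AB^*=ab^*\otimes\omega .$$
Then $\Psi(Z)=Z$ and $\|Z\|_1=1$. By (5) and (6), $\|Z-PZP\|_1\le2\sqrt\delta$. Furthermore,
$$\|\Phi(PZP)\|_1\le\sum_h|\mathrm{tr}(M_hAB^*)|\le\sum_h\sqrt{\mathrm{tr}(M_h\xi_i)\,\mathrm{tr}(M_h\xi_j)}\le2\sqrt\delta .$$
In the last sum, the term $h=i$ is at most $\sqrt\delta$ by (6) for $j$. The other terms add up to at most $\sqrt\delta$, by Cauchy–Schwarz and (6) for $i$. Consequently,
$$1=\|\Psi(Z)\|_1\le2\sqrt\delta+\varepsilon+2\sqrt\delta\le\tfrac45+\tfrac1{25},$$
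a contradiction. So the $\xi_j$ lie in different blocks, and their supports are mutually orthogonal.

*Step 3: the measurement.* Let $\Pi_T$ project onto the blocks selected by the labels in $T$, and put $M'=\Psi^*(\Pi_T)\succeq0$. For $j\notin T$ we have $\mathrm{tr}(M'\xi_j)=\mathrm{tr}(\Pi_T\xi_j)=0$. So $M'$ vanishes on the support of $\xi_j$.

For any state $\rho$ on $\mathbb C^n$, the number $\mathrm{tr}(M'\rho)=\mathrm{tr}(\Pi_T\Psi(\rho))$ is within $\varepsilon$ of
$$\sum_j\mathrm{tr}(M_j\rho)\,\mathrm{tr}(\Pi_T\rho_j).$$
By part 1, $\mathrm{tr}(\Pi_T\rho_j)$ is within $19\delta$ of $1$ for $j\in T$, and within $19\delta$ of $0$ otherwise. Since the matrices involved are Hermitian, we obtain
$$\Big\|PM'P-\sum_{j\in T}M_j\Big\|_2\le20\delta .$$
A vector $x$ as in part 2 satisfies $Px=x$ and $M'x=0$, so part 2 follows. $\square$

#### 4.3.3 Concluding the proof of Theorem 6

**The simplex.** We first treat the example from the introduction. Let $f_1,\dots,f_{n+1}$ be the projections of the standard basis of $\mathbb C^{n+1}$ onto the hyperplane orthogonal to the all-ones vector. On this $n$-dimensional space, take $M_j=f_jf_j^*$ and $\rho_j=M_j/\|f_j\|^2$. Then (4) holds with $\beta=1/(n+1)$.

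There are no $n+1$ states with orthogonal supports in dimension $n$. So Lemma 9 forces
$$\mathrm{dist}_0(\Phi)\ge\frac1{25}-\frac3{n+1}.$$
Since $\|\Phi^p-\Phi\|_\diamond\le2(p-1)\beta$, a constant lower bound persists for $\Omega(n)$ powers.

The nonzero eigenvalues of $\Phi$ are those of the matrix $[\mathrm{tr}(M_i\rho_j)]$. Its diagonal entries are $n/(n+1)$ and its other entries are $1/(n(n+1))$. Its eigenvalues are thus $1$ and $1-1/n$, as claimed in Section 3.1.3.

**Part 1.** Let $r\ge1$ be an integer and let $0<\theta\le1/16$. Define the unit vector
$$w=\Big(\underbrace{\tfrac\theta{\sqrt r},\dots,\tfrac\theta{\sqrt r}}_{r},\ \sqrt{\tfrac{1-\theta^2}2},\ \sqrt{\tfrac{1-\theta^2}2}\Big)\in\mathbb C^{r+2},$$
with coordinates labelled $1,\dots,r,+,-$. Let $f_j$ be the projection of the basis vector $e_j$ onto $w^\perp$.

A *gadget* is the space $\mathbb C^{r+2}\oplus w^\perp$, of dimension $2r+3$, with
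$$M_j=e_je_j^*\oplus f_jf_j^*,\qquad
\rho_j=\begin{cases}(1-\theta)\,e_je_j^*\oplus\theta\,f_jf_j^*/\|f_j\|^2,&1\le j\le r,\\ e_je_j^*\oplus0,&j\in\{+,-\}.\end{cases}$$
The $M_j$ sum to the identity. For $j\le r$ we have $\|f_j\|^2=1-\theta^2/r$, so $\mathrm{tr}(M_j\rho_j)=1-\theta^3/r$. For $j\in\{+,-\}$ this trace is $1$.

Put $L=\ell+1$ and $r=\lfloor(n/L-3)/2\rfloor\ge1$. Take the direct sum of $L$ gadgets with disjoint sets of labels. Give each of the remaining $n-L(2r+3)$ basis vectors $e$ its own label, with $M=\rho=ee^*$. This defines a channel of the form (4) in dimension $n$, with $\beta=\theta^3/r$.

Call a label *ordinary* unless it is the $+$ or $-$ label of a gadget. The ranks of the states with ordinary labels add up to
$$2rL+n-L(2r+3)=n-3L .$$

Let $\Psi$ be any idempotent channel in dimension $n+\ell$. Put $\varepsilon=\|\Psi J-J\Phi\|_\diamond$ and $\delta=\varepsilon+3\beta$. We claim that $\delta\ge\theta/40$.

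Suppose not. Then Lemma 9 applies, and $19\delta<\theta$. Every nonzero eigenvalue of $\rho_j$ is at least $\theta$, so Weyl's inequality gives $\mathrm{rank}(\xi_j)\ge\mathrm{rank}(\rho_j)$. The supports of the $\xi_j$ with ordinary labels therefore span at least $n-3L$ dimensions. Let $\mathcal S$ be the intersection of this span with $\mathbb C^n$. Then
$$\dim\mathcal S\ge n-3L-\ell=n-4L+1 .$$
Let $\overline M_+$ be the sum of the operators $M_+$ over all gadgets, and define $\overline M_-$ likewise. By part 2 of Lemma 9, every unit vector $x\in\mathcal S$ satisfies
$$x^*\big(\overline M_+^2+\overline M_-^2\big)x\le2(20\delta)^2<\theta^2/2. \tag{7}$$

On the other hand, within one gadget,
$$M_+^2+M_-^2=(e_+e_+^*+e_-e_-^*)\oplus\tfrac{1+\theta^2}2\,(f_+f_+^*+f_-f_-^*).$$
The Gram matrix of $f_+$ and $f_-$ is
$$I_2-\frac{1-\theta^2}2\begin{pmatrix}1&1\\1&1\end{pmatrix},$$
whose eigenvalues are $1$ and $\theta^2$. So each gadget contributes four eigenvalues of size at least $\theta^2/2$ to $\overline M_+^2+\overline M_-^2$. The corresponding eigenvectors span a $4L$-dimensional subspace of $\mathbb C^n$. This subspace meets $\mathcal S$ nontrivially, which contradicts (7) and proves the claim.

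Since $\theta\le1/16$, the claim gives
$$\varepsilon\ge\frac\theta{40}-3\theta^3\ge\frac\theta{80}.$$
Choose $\theta=\min\{1/16,(r\eta/2)^{1/3}\}$. Then $2\beta\le\eta$, so $\Phi$ is $\eta$-idempotent. Finally, $n/L<2r+5\le7r$, and so
$$\mathrm{dist}_\ell(\Phi)\ge\frac1{1280}\min\Big\{1,\Big(\frac{n\eta}{\ell+1}\Big)^{1/3}\Big\}.$$

For the remark in Section 3.1.1, take a single gadget. The matrix $[\mathrm{tr}(M_i\rho_j)]$ has all its eigenvalues within $2\beta$ of $1$, so $k=r+2$ and $n=2k-1$.

**Part 2.** We use the two-dimensional example of [Kit24], extended by trivial labels. Let $\beta=\min\{\eta/2,10^{-5}\}$. Take $M_j=e_je_j^*$ for $1\le j\le n$, take $\rho_j=e_je_j^*$ for $j\ge2$, and take
$$\rho_1=uu^*,\qquad u=\sqrt{1-\beta}\,e_1+\sqrt\beta\,e_2 .$$
This channel has the form (4) and is $\eta$-idempotent.

Let $\Psi$, $\varepsilon$ and $\delta$ be as before. If $\delta\le1/25$, Lemma 9 gives $\xi_1\xi_2=0$, and hence
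$$\sqrt\beta=\|\rho_1\rho_2\|_2\le\|\rho_1-\xi_1\|_2+\|\rho_2-\xi_2\|_2\le38\delta .$$
If $\delta>1/25$, the inequality $\sqrt\beta\le38\delta$ is immediate. In both cases,
$$\varepsilon\ge\frac{\sqrt\beta}{38}-3\beta\ge\frac{\sqrt\beta}{76}.$$
Since $\eta\le1$, we have $\beta\ge10^{-5}\eta$, which proves part 2. $\square$

## References

[BGK15] C. Boutsidis, A. Gittens and P. Kambadur. Spectral clustering via the power method – provably. *ICML*, 2015. arXiv:1311.2854.

[BL20] O. Becker and A. Lubotzky. Group stability and Property (T). *Journal of Functional Analysis* 278, 2020.

[BNPV10] R. Blume-Kohout, H. K. Ng, D. Poulin and L. Viola. Information-preserving structures: a general framework for quantum zero-error information. *Physical Review A* 82, 2010.

[DOT19] M. De Chiffre, N. Ozawa and A. Thom. Operator algebraic approach to inverse and stability theorems for amenable groups. *Mathematika* 65, 2019.

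[GH17] W. T. Gowers and O. Hatami. Inverse and stability theorems for approximate representations of finite groups. *Sbornik: Mathematics* 208, 2017.

[Kit24] A. Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434, 2024.

[KSW08] D. Kretschmann, D. Schlingemann and R. F. Werner. The information-disturbance tradeoff and the continuity of Stinespring's representation. *IEEE Transactions on Information Theory* 54, 2008.

[Lin99] G. Lindblad. A general no-cloning theorem. *Letters in Mathematical Physics* 47, 1999.

[Mac23] P. Macgregor. Fast and simple spectral clustering in theory and practice. *NeurIPS*, 2023. arXiv:2310.10939.

[MGLG16] K. Macieszczak, M. Guţă, I. Lesanovsky and J. P. Garrahan. Towards a theory of metastability in open quantum dynamics. *Physical Review Letters* 116, 2016.

[PSZ17] R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM Journal on Computing* 46, 2017. arXiv:1411.2021.

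[Sin16] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. *SODA*, 2016. arXiv:1503.00827.

[Win99] A. Winter. Coding theorem and strong converse for quantum channels. *IEEE Transactions on Information Theory* 45, 1999.

[Wol12] M. M. Wolf. *Quantum Channels and Operations: Guided Tour.* Lecture notes, 2012.
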